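\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Kexp}{\mathcal K_{\exp}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\T}{\top}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\cl}{cl}

\title{Strong Regularity without Cone Reducibility and the Second-Order
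Theory of Nonlinear Exponential Cone Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The perturbation theory of nonlinear conic optimization rests largely on
$C^2$-cone reducibility, which the exponential cone does not have.
We characterize strong regularity of the Karush--Kuhn--Tucker (KKT) system
at a local minimizer for an arbitrary closed convex constraint set.
It is equivalent to nonsingularity of a suitably scaled Clarke Jacobian
and, if the projection onto the set is directionally differentiable, to the
Aubin property. For products of three-dimensional cones, the
characterization reduces to one rank condition and one quadratic form.
For nonlinear exponential cone optimization (NECO), both differ from their
classical counterparts. The rank condition is not nondegeneracy, but
exactly the linear independence constraint qualification of the slack
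reformulation of Li and Fukuda. We also show that the Aubin property and
strong regularity coincide at every KKT point of NECO.
Finally, we obtain no-gap second-order conditions for NECO under
Robinson's constraint qualification, except when the nonexposed rays of the
cone and of its polar are both involved. In that case, we prove that no
condition of sigma-term type can close the gap.
\end{abstract}

\medskip
\noindent\textbf{Keywords.}
Exponential cone, strong regularity, Aubin property, constraint
nondegeneracy, no-gap second-order conditions, sigma term.

\medskip
\noindent\textbf{MSC codes.} 90C31, 90C46, 49J53.

\section{Introduction}

Let $K\subseteq\R^m$ be a nonempty closed convex set, and let
$f\colon\R^n\to\R$ and $g\colon\R^n\to\R^m$ be of class $C^2$.
We study the problem
\begin{equation}\tag{P}\label{P}
\underset{x\in\R^n}{\operatorname{minimize}}\quad f(x)
\qquad\operatorname{subject\ to}\quad g(x)\in K .
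\end{equation}
Our main case is nonlinear exponential cone optimization (NECO), in which
$K=\Kexp^p$ and
\[
\Kexp\coloneqq\cl\{y\in\R^3\colon y_3>0,\ y_2\ge y_3\exp(y_1/y_3)\}.
\]
We ask when a KKT point depends on perturbations in a single-valued
Lipschitz way, and which second-order condition is equivalent to quadratic
growth.

For the classical cones, the answers are known. At a local minimizer,
Robinson's strong regularity~\cite{Rob} is equivalent to nondegeneracy
together with a strong second-order sufficient condition (SSOSC).
This holds for nonlinear programs~\cite{DR}, second-order cone
programs~\cite{BRam} and semidefinite programs~\cite{Sun}, and
Sun~\cite{Sun} also proves equivalence with nonsingularity of a Clarke
Jacobian. In these three classes, the Aubin property implies strong
regularity~\cite{DR,CCSZhu,CCSZhang}. Ma and Sun~\cite{MS} extended this
implication to $C^2$-cone reducible sets by degree theory; see
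also~\cite{MNR,TW} for stability results under reducibility.
Without reducibility, Rockafellar~\cite{Roc} describes local convexity of
the augmented Lagrangian by limits of quadratic forms, and Gfrerer and
Outrata~\cite{GO} characterize strong regularity of locally monotone
mappings by limits of subspaces. Benko and Rockafellar~\cite{BRoc}
characterize primal--dual stability through coderivatives and strict
graphical derivatives. No-gap conditions under Robinson's constraint
qualification are available for second-order regular sets~\cite{BS}, and
for parabolically regular sets with nonempty second-order tangent
sets~\cite{MMS}.

The exponential cone is not reducible along its nonexposed ray, where some
of its second-order tangent sets are empty. Li and Fukuda~\cite{LF}
analyze NECO through the surjection
$\Phi(a,b,c,r)=(a^2r-b^2,\,a^2e^r+c^2,\,a^2)$ onto $\Kexp$, its blockwise
extension $\Phi_p$, and the reformulation
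\begin{equation}\tag{RNLP}\label{RNLP}
\underset{x\in\R^n,\ \xi\in\R^{4p}}{\operatorname{minimize}}\quad f(x)
\qquad\operatorname{subject\ to}\quad g(x)=\Phi_p(\xi).
\end{equation}
They find that, on the nonexposed ray, the linear independence constraint
qualification (LICQ) for RNLP is strictly stronger than nondegeneracy, and
that no $C^2$ slack mapping avoids this
\cite[Theorem~4.13 and Proposition~4.14]{LF}. They count this among the
drawbacks of the reformulation. We show that the stronger condition is the
one that NECO itself needs.

The paper makes three contributions.

\begin{enumerate}
\item \emph{Strong regularity for arbitrary closed convex sets.}
At a local minimizer, strong regularity is equivalent to a pointwise
condition on the limiting derivatives of the projection onto $K$, and to
nonsingularity of a scaled Clarke Jacobian. It is also equivalent to the
Aubin property whenever the projection is directionally differentiable
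(Theorem~\ref{thm:general}). This covers every closed convex set definable
in an o-minimal structure, such as spectrahedra and the copositive, power
and quantum relative entropy cones.

\item \emph{Explicit conditions for three-dimensional cones.}
For any product of proper cones in $\R^3$, the condition reduces to one
rank condition and one quadratic form (Theorem~\ref{thm:three}). For NECO,
these are LICQ for RNLP and an SSOSC on a subspace that can be larger than
the classical one (Corollary~\ref{cor:neco}). For NECO, the Aubin property
implies strong regularity even at KKT points that are not minimizers
(Theorem~\ref{thm:aubin}).

\item \emph{No-gap conditions and their limit.}
We characterize quadratic growth for NECO on a reduced critical cone
(Theorem~\ref{thm:nogap}). One configuration is excluded. There, two
problems can have the same multipliers, Lagrangian Hessians, critical
directions and images of these directions, although one has quadratic
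growth and the other has no local minimizer at the point
(Theorem~\ref{thm:gap}).
\end{enumerate}

Section~\ref{sec:prelim} collects notation and tools.
Sections~\ref{sec:general}, \ref{sec:three} and~\ref{sec:nogap} contain the
three contributions in order, and Section~\ref{sec:conclusion} discusses
what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $T_K(y)$ and $N_K(y)$ for the tangent and normal cones, $K^\circ$
for the polar of a cone $K$, and $\lin$ for the lineality space.
A cone is \emph{proper} if it is closed, convex and pointed with nonempty
interior. The Euclidean projection onto $K$ is denoted by $\Pi$, and $P_v$
is the orthogonal projection onto $\spn\{v\}$. Superscripts index the
blocks of a vector in $\R^{3p}$, and subscripts index coordinates.

\subsection{Geometry of the exponential cone}

For $r\in\R$, set
\[
u(r)\coloneqq(r,e^r,1),\qquad \nu(r)\coloneqq(1,-e^{-r},1-r).
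\]
The boundary of $\Kexp$ consists of the \emph{curved} points $a\,u(r)$,
$a>0$, at which the normal cone is $\R_+\nu(r)$, and the flat face
$\{y_1\le0,\ y_2\ge0,\ y_3=0\}$. The extreme rays of this face are
\[
F_\infty\coloneqq\R_+(-1,0,0),\qquad F_{\rm ne}\coloneqq\R_+(0,1,0).
\]
The tangent cone is $\{v_2\ge0,\ v_3\ge0\}$ on $F_\infty\setminus\{0\}$,
and $\{v_3\ge0\}$ at the other nonzero points of the flat face
\cite[Table~1]{LF}. The boundary of $\Kexp^\circ$ consists of the rays
$\R_+\nu(r)$ and the face $\{\lambda_1=0,\ \lambda_2\le0,\ \lambda_3\le0\}$.
The nonexposed rays of $\Kexp$ and $\Kexp^\circ$ are, respectively,
$F_{\rm ne}$ and
\[
G_{\rm ne}\coloneqq\R_+(0,-1,0).
\]

Near a curved point $y=a\,u(r)$, the cone is given by $c(y)\ge0$, where
$c(y)\coloneqq y_3\log(y_2/y_3)-y_1$. Every normal $\lambda$ at $y$ equals
$-\lambda_1\nabla c(y)$, and
\begin{equation}\label{eq:hessc}
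-v^\T\nabla^2c(y)v=y_3\Bigl(\frac{v_2}{y_2}-\frac{v_3}{y_3}\Bigr)^2
=\frac{(v_1-rv_3)^2}{y_3}\qquad\forall v\in\nu(r)^\perp .
\end{equation}
For $y\in\Kexp^p$, a normal $\lambda$ at $y$, and $v\in\R^{3p}$, we
therefore define
\[
\Upsilon_{y,\lambda}(v)\coloneqq\sum_{i\colon y^{(i)}\text{ curved}}
\frac{\lambda^{(i)}_1}{y^{(i)}_3}
\Bigl(v^{(i)}_1-\frac{y^{(i)}_1}{y^{(i)}_3}\,v^{(i)}_3\Bigr)^2 .
\]
This is the negative of the sigma term computed in \cite[Section~6.2]{LF}.

\subsection{The KKT system and its regularity}

Let $L(x,\lambda)\coloneqq f(x)+\inner{\lambda}{g(x)}$, and consider the
solution mapping
\[
S(a,b)\coloneqq\{(x,\lambda)\colon\nabla_xL(x,\lambda)=a,\
\lambda\in N_K(g(x)+b)\}.
\]
Fix a KKT point $(\bar x,\bar\lambda)\in S(0,0)$ and set
\[
\bar y\coloneqq g(\bar x),\qquad \bar z\coloneqq\bar y+\bar\lambda,\qquad
A\coloneqq Dg(\bar x),\qquad H\coloneqq\nabla^2_{xx}L(\bar x,\bar\lambda).
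\]
The multiplier set at $\bar x$ is denoted by $\Lambda$. \emph{Robinson's
constraint qualification} is $\im A+T_K(\bar y)=\R^m$, and
\emph{nondegeneracy} is $\im A+\lin T_K(\bar y)=\R^m$. \emph{Quadratic
growth} means that $f(x)\ge f(\bar x)+\varepsilon\norm{x-\bar x}^2$ for some
$\varepsilon>0$ and all feasible $x$ near $\bar x$.

The KKT point is \emph{strongly regular} if $S$ has a single-valued
Lipschitz localization around $((0,0),(\bar x,\bar\lambda))$. It has the
\emph{Aubin property} if $S$ has that property there. The substitution
$z=g(x)+b+\lambda$, $\lambda=z-\Pi(z)$ turns $S$ into the inverse of
\[
G(x,z)\coloneqq\bigl(\nabla_xL(x,z-\Pi(z)),\ \Pi(z)-g(x)\bigr).
\]
Thus strong regularity means that $G$ is a bi-Lipschitz homeomorphism near
$\bar w\coloneqq(\bar x,\bar z)$. The Aubin property means that $G$ is
\emph{metrically regular} near $\bar w$: for some $c>0$, the image of every
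small ball $B(w,\varepsilon)$ near $\bar w$ contains $B(G(w),c\varepsilon)$.

Where $\Pi$ is differentiable, its derivative is a symmetric matrix $V$
with $0\preceq V\preceq I$. Fix any set $\Omega$ of full measure consisting
of such points, and define the compact set
\[
\mathcal V\coloneqq\{\lim D\Pi(z^k)\colon z^k\in\Omega,\ z^k\to\bar z\}.
\]
Its convex hull is the Clarke Jacobian $\partial\Pi(\bar z)$ for every
choice of $\Omega$~\cite{Warga}. The Clarke Jacobian $\partial G(\bar w)$
consists of the matrices
\[
M(V)\coloneqq\begin{pmatrix}H&A^\T(I-V)\\-A&V\end{pmatrix},
\qquad V\in\partial\Pi(\bar z).
\]
With $V^+$ denoting the pseudoinverse, we also define
\[
q_V(v)\coloneqq\sup_\zeta\{2\inner{\zeta}{v}-\zeta^\T V\zeta\}-\norm v^2
=\begin{cases}v^\T(V^+-I)v,&v\in\im V,\\+\infty,&\text{otherwise.}\end{cases}
\]
This function is nonnegative, lower semicontinuous in $(V,v)$, and
nonincreasing in $V$.

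\subsection{Metrically regular mappings}

We use three results on mappings from a domain of $\R^N$ into $\R^N$.
The \emph{index} at an isolated point of a fiber is the local Brouwer
degree. The \emph{branch set} consists of the points where the mapping is
not a local homeomorphism.
\begin{enumerate}
\item[(T1)] For a continuous open mapping with discrete fibers, the index is
nonzero and has the same sign at all points~\cite{Vai}.
\item[(T2)] If a nonconstant quasiregular mapping has a nonempty branch set,
then the image of that set has positive $(N-2)$-dimensional Hausdorff
measure~\cite{MRV}. This applies to Lipschitz mappings whose Jacobian
determinant has one sign and is bounded away from zero almost everywhere.
\item[(T3)] Suppose that a continuous mapping is affine on the cells of a
polyhedral subdivision of $\R^N$, with determinants of one nonzero sign.
If every face of codimension two lies in at most four cells, then the
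mapping is a homeomorphism~\cite{KL}.
\end{enumerate}

Part~(i) of the next lemma is due to Fusek~\cite{Fusek}. The use of the
index in part~(ii) follows Ma and Sun~\cite{MS}.

\begin{lemma}\label{lem:index}
Let $G$ be Lipschitz, directionally differentiable and metrically regular
near $\bar w\in\R^N$, with values in $\R^N$, and let
$G'\coloneqq G'(\bar w;\cdot)$. Then the following statements hold.
\begin{enumerate}[(i)]
\item The mapping $G'$ is open, and there is $c>0$ such that
$\norm{G(w)-G(\bar w)}\ge c\norm{w-\bar w}$ near $\bar w$. The index of $G$
at $\bar w$ equals that of $G'$ at $0$.
\item If this index is $\pm1$, then $G$ is a bi-Lipschitz homeomorphism near
$\bar w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The difference quotients of $G$ converge to $G'$ locally uniformly, so
$G'$ inherits the covering property of balls. Suppose that $G'(e)=0$ for a
unit vector $e$. For small $\varepsilon$, each point of $B(e,\varepsilon)$
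has the form $s(e+h)$ with $h\perp e$, $\norm h\le2\varepsilon$ and
$|s-1|\le\varepsilon$. Its image is $G'(e+h)+O(\varepsilon^2)$. Hence
$G'(B(e,\varepsilon))$ lies within $O(\varepsilon^2)$ of a Lipschitz image
of an $(N-1)$-ball of radius $2\varepsilon$, and has volume
$O(\varepsilon^{N+1})$. This contradicts the covering property.
So $G'$ vanishes only at $0$, and the remaining claims follow from
$G(\bar w+h)=G(\bar w)+G'(h)+o(\norm h)$.

(ii) By (i), applied at all nearby points, $G$ has discrete fibers.
On a small ball around $\bar w$, the indices at the preimages of a value
close to $G(\bar w)$ add up to $\pm1$. By (T1), there is exactly one
preimage. Metric regularity makes the inverse Lipschitz.
\end{proof}

\section{Strong regularity for arbitrary closed convex sets}
\label{sec:general}

In this section, $K$ is any nonempty closed convex set. For a symmetric
matrix $V$ with $0\preceq V\preceq I$, consider the conditions
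\begin{gather}
\im A+\im V=\R^m,\label{eq:cq}\\
d^\T Hd+q_V(Ad)>0\qquad\forall d\ne0.\label{eq:so}
\end{gather}

\begin{lemma}\label{lem:nonsingular}
If \eqref{eq:cq} and \eqref{eq:so} hold, then $M(V)$ is nonsingular.
\end{lemma}

\begin{proof}
Let $M(V)(d,\zeta)=0$. Then $Ad=V\zeta$, and multiplying the first row by
$d^\T$ gives $0=d^\T Hd+\zeta^\T V(I-V)\zeta=d^\T Hd+q_V(Ad)$. Hence $d=0$.
It follows that $V\zeta=0$ and $A^\T\zeta=0$, so $\zeta=0$.
\end{proof}

Dividing the objective by $\gamma>0$ divides $\bar\lambda$ and $H$ by
$\gamma$ and does not affect strong regularity. We write $G_\gamma$ for the
resulting mapping and set $\bar z_\gamma\coloneqq\bar y+\bar\lambda/\gamma$.

\begin{theorem}[Strong regularity without reducibility]\label{thm:general}
Let $(\bar x,\bar\lambda)$ be a KKT point of \eqref{P}. The following
statements are equivalent:
\begin{enumerate}[(i)]
\item The point $\bar x$ is a local minimizer, and $(\bar x,\bar\lambda)$ is
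strongly regular.
\item Conditions \eqref{eq:cq} and \eqref{eq:so} hold for every
$V\in\mathcal V$.
\item The point $\bar x$ is a local minimizer, and for all sufficiently
large $\gamma$, every matrix in $\partial G_\gamma(\bar x,\bar z_\gamma)$ is
nonsingular.
\end{enumerate}
If $\Pi$ is directionally differentiable near $\bar z$, they are also
equivalent to the following statement:
\begin{enumerate}
\item[(iv)] The point $\bar x$ is a local minimizer, and
$(\bar x,\bar\lambda)$ has the Aubin property.
\end{enumerate}
\end{theorem}

Requiring \eqref{eq:so} for all $V\in\mathcal V$ is a form of Rockafellar's
strong variational sufficiency~\cite{Roc}. The sufficiency of~(ii) is close
to results in~\cite{Roc,GO,BRoc}, and the proof below uses the augmented
Lagrangian as in~\cite{Roc}.

\begin{proof}
\noindent\emph{(i) $\Rightarrow$ (ii).}
For small $b$, the system $g(x)+b\in K$ has a solution within $O(\norm b)$
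of $\bar x$. This gives Robinson's constraint qualification. The convex set
$\Lambda$ has $\bar\lambda$ as an isolated point, so
$\Lambda=\{\bar\lambda\}$. Consider the perturbed problems
\[
\operatorname{minimize}\ f(x)-\inner ax\qquad
\operatorname{subject\ to}\ g(x)+b\in K .
\]
If local minimizers of these problems tend to $\bar x$ as $(a,b)\to0$, their
multipliers are bounded and hence tend to $\bar\lambda$. They therefore
agree eventually with the $x$-component $x(a,b)$ of the localization of $S$.
Taking $(a,b)=0$ shows that $\bar x$ is the unique minimizer of \eqref{P} on
a small closed ball. By Robinson's constraint qualification, the minimizers
of the perturbed problems on this ball exist and tend to $\bar x$.
Thus $x(a,b)$ is such a minimizer. Comparing objective values gives
\begin{equation}\label{eq:monotone}
\inner{a-a'}{x(a,b)-x(a',b)}\ge0 .
\end{equation}

Let $V=\lim D\Pi(z^k)\in\mathcal V$. The matrices $DG(\bar x,z^k)$ have
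uniformly bounded inverses and converge to $M(V)$, so $M(V)$ is
nonsingular. This gives \eqref{eq:cq}, because
$\zeta\in\ker V\cap\ker A^\T$ implies $M(V)(0,\zeta)=0$. Differentiating
\eqref{eq:monotone} at $G(\bar x,z^k)$ and passing to the limit, we find
that $M(V)(d,\zeta)=(\alpha,0)$ implies $\inner\alpha d\ge0$.

Now take $d$ in the subspace $D\coloneqq\{d\colon Ad\in\im V\}$, and set
$\zeta\coloneqq V^+Ad$ and $\alpha\coloneqq Hd+A^\T(I-V)\zeta$. Then
$M(V)(d,\zeta)=(\alpha,0)$, and hence
\[
d^\T Hd+q_V(Ad)=\inner\alpha d\ge0 .
\]
If equality holds, then $d$ minimizes this quadratic form on $D$. Thus
$\alpha\in D^\perp=A^\T\ker V$, say $\alpha=A^\T\zeta'$ with $V\zeta'=0$.
Then $M(V)(d,\zeta-\zeta')=0$, so $d=0$. This proves \eqref{eq:so}.

\smallskip
\noindent\emph{(ii) $\Rightarrow$ (iii).}
By compactness of $\mathcal V$ and lower semicontinuity of $q$, there is
$\rho>0$ such that
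\begin{equation}\label{eq:rho}
d^\T Hd+q_V(v)+\rho\norm{Ad-v}^2>0
\qquad\forall(d,v)\ne0,\quad\forall V\in\mathcal V .
\end{equation}
In particular, $H+\rho A^\T A\succ0$. Hence
$\min_d\{d^\T Hd+\rho\norm{Ad-v}^2\}=v^\T Ev$ for a symmetric matrix $E$, and
\eqref{eq:rho} gives $q_V(v)+v^\T Ev>0$ for $v\ne0$.

Fix $\gamma>\max\{\rho,\norm E\}$. The mapping
$z\mapsto\Pi(z)+(z-\Pi(z))/\gamma$ is bi-Lipschitz, leaves $\Pi(z)$
unchanged, and sends $\bar z$ to $\bar z_\gamma$. Therefore
$\partial\Pi(\bar z_\gamma)$ is the convex hull of the matrices
\[
V_\gamma\coloneqq V\bigl(V+(I-V)/\gamma\bigr)^{-1},\qquad V\in\mathcal V,
\]
which satisfy $\im V_\gamma=\im V$ and $\gamma q_{V_\gamma}=q_V$. For
$0\preceq U\preceq I$, one has
\[
\gamma q_U(v)+v^\T Ev>0\quad\forall v\ne0
\qquad\Longleftrightarrow\qquad U\prec(I-E/\gamma)^{-1},
\]
since both sides say that $\norm{(I-E/\gamma)^{1/2}U^{1/2}}<1$. The
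right-hand condition is convex in $U$. Consequently, every
$U\in\partial\Pi(\bar z_\gamma)$ satisfies
\begin{equation}\label{eq:hull}
d^\T Hd/\gamma+q_U(v)+\norm{Ad-v}^2>0\qquad\forall(d,v)\ne0 .
\end{equation}
Moreover, $\im U$ contains $\im V$ for some $V\in\mathcal V$, because $U$ is
a convex combination of the positive semidefinite matrices $V_\gamma$.
Taking $v=Ad$ and applying Lemma~\ref{lem:nonsingular} to the scaled problem
gives the nonsingularity in~(iii).

To prove local optimality, minimize \eqref{eq:hull} over $v$. This gives
$H/\gamma+A^\T(I-U)A\succ0$ for all $U\in\partial\Pi(\bar z_\gamma)$. Set
\[
\ell(x)\coloneqq f(x)/\gamma
+\tfrac12\dist\bigl(g(x)+\bar\lambda/\gamma,K\bigr)^2 .
\]
By the mean value theorem for Clarke Jacobians,
\[
\nabla\ell(x)=\bigl(H/\gamma+A^\T(I-U_x)A\bigr)(x-\bar x)+o(\norm{x-\bar x})
\]
with $U_x\in\partial\Pi(\bar z_\gamma)$. So $\ell$ grows quadratically at
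$\bar x$. For feasible $x$, one has
$\ell(x)-\ell(\bar x)\le(f(x)-f(\bar x))/\gamma$, which proves the claim.

\smallskip
\noindent\emph{(iii) $\Rightarrow$ (i) $\Rightarrow$ (iv).}
The first implication is Clarke's inverse function theorem~\cite{Clarke},
and the second is immediate.

\smallskip
\noindent\emph{(iv) $\Rightarrow$ (i).}
By Lemma~\ref{lem:index}, it suffices to show that $G$ has index $1$ at
$\bar w$. For $w=(x,z)$, write
\[
\Delta w\coloneqq w-\bar w,\quad \Delta x\coloneqq x-\bar x,\quad
\Delta y\coloneqq\Pi(z)-\bar y,\quad
\Delta\lambda\coloneqq z-\Pi(z)-\bar\lambda,\quad
\delta\coloneqq\norm{\Delta w}.
\]
Then $\inner{\Delta\lambda}{\Delta y}\ge0$, and near $\bar w$ we have
\begin{equation}\label{eq:expand}
G(w)=(H\Delta x+A^\T\Delta\lambda,\ \Delta y-A\Delta x)+o(\delta),
\qquad\norm{G(w)}\ge c\,\delta .
\end{equation}
The function $\varphi\coloneqq\frac12\dist(\cdot,K)^2$ has gradient
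$z-\Pi(z)$. With $h\coloneqq\Delta y+\Delta\lambda$, directional
differentiability gives
\[
\varphi(\bar z+h)-\varphi(\bar z)-\inner{\bar\lambda}{h}
=\int_0^1\inner{\nabla\varphi(\bar z+th)-\bar\lambda}{h}\,dt
=\tfrac12\inner{\Delta\lambda}{h}+o(\delta^2).
\]
The left-hand side equals
$\frac12\norm{\Delta\lambda}^2-\inner{\bar\lambda}{\Delta y}$. Hence
\begin{equation}\label{eq:euler}
-\inner{\bar\lambda}{\Delta y}
=\tfrac12\inner{\Delta\lambda}{\Delta y}+o(\delta^2).
\end{equation}
Choose $t_0>0$ with $H+t_0I\succ0$. We connect $G$ to $w\mapsto\Delta w$ by
two homotopies that have no zeros in a punctured neighborhood of $\bar w$.

\smallskip
\noindent\emph{Step 1: the homotopy
$G^t(w)\coloneqq G(w)+(t\Delta x,0)$, $0\le t\le t_0$.}
Suppose that $G^t(w)=0$ along a sequence of pairs $(t,w)$ with
$\bar w\ne w\to\bar w$. By \eqref{eq:expand}, $c\,\delta\le t\norm{\Delta x}$.
Thus $t\ge c$ and $\delta=O(\norm{\Delta x})$. The second component gives
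$g(x)=\Pi(z)$, so $x$ is feasible. Taking the inner product of $G^t(w)$ with
$(\Delta x,\Delta\lambda)$ yields
\[
\Delta x^\T H\Delta x+\inner{\Delta\lambda}{\Delta y}
=-t\norm{\Delta x}^2+o(\delta^2).
\]
Together with \eqref{eq:euler}, this gives
\[
f(x)-f(\bar x)
=L(x,\bar\lambda)-L(\bar x,\bar\lambda)-\inner{\bar\lambda}{\Delta y}
=-\tfrac t2\norm{\Delta x}^2+o(\norm{\Delta x}^2)<0,
\]
which contradicts local optimality.

\smallskip
\noindent\emph{Step 2: the homotopy $(1-s)G^{t_0}(w)+s\Delta w$,
$0\le s\le1$.}
Suppose that it vanishes along a sequence with $\bar w\ne w\to\bar w$.
The same inner product gives
\[
(1-s)\Delta x^\T(H+t_0I)\Delta x+s\norm{\Delta x}^2
+\inner{\Delta\lambda}{\Delta y}+s\norm{\Delta\lambda}^2=o(\delta^2).
\]
All four terms are nonnegative, so $\Delta x=o(\delta)$ and
$s\norm{\Delta\lambda}^2=o(\delta^2)$. The second component then gives
$\Delta y=-s\Delta\lambda+o(\delta)=o(\delta)$. Hence
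$\norm{\Delta\lambda}/\delta\to1$ and $s\to0$. It follows that
$G(w)=o(\delta)$, which contradicts \eqref{eq:expand}.

Homotopy invariance of the degree shows that the index is $1$.
\end{proof}

\begin{remark}\label{rem:kummer}
If $K$ is definable in an o-minimal structure, so is $\Pi$. Its bounded
difference quotients then converge by the monotonicity theorem, and all
four statements are equivalent.

Without local optimality, the Aubin property does not imply strong
regularity, even for semialgebraic $K$. Kummer's example
\cite[Example~BE.4]{KK} is a piecewise quadratic $C^{1,1}$ function $\psi$
on $\R^2$ whose gradient is metrically regular but not injective near $0$.
For large $c$, it becomes an instance of \eqref{P} when one minimizes
$x_3-c(x_1^2+x_2^2)$ over the epigraph of $\psi+c\norm{\cdot}^2$.
\end{remark}

\section{Three-dimensional cones and the exponential cone}\label{sec:three}

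Theorem~\ref{thm:general} involves a family of matrices that may be
infinite. For cones in $\R^3$, we show that two members of this family
suffice. We then compute them for $\Kexp$ and remove local optimality from
the statement on the Aubin property.

\subsection{Curvature and limiting derivatives}

Let $K\subseteq\R^3$ be a proper cone, with no smoothness assumption.
Take for $\Omega$ the set of all points outside $\bd K\cup\bd K^\circ$ at
which $\Pi$ is differentiable. We have $D\Pi=I$ on $\intr K$ and $D\Pi=0$ on
$\intr K^\circ$. Every other $z\in\Omega$ is the sum of the nonzero
orthogonal vectors $y=\Pi(z)$ and $\lambda=z-y$. We call $(y,\lambda)$ a
\emph{differentiable pair}.

For all $z$ and all $s,t>0$, one has
\begin{equation}\label{eq:scaling}
\Pi\bigl(s\Pi(z)+t(z-\Pi(z))\bigr)=s\Pi(z).
\end{equation}
So at a differentiable pair, $D\Pi$ fixes $y$ and annihilates $\lambda$.
With $\tau$ a unit vector orthogonal to both, we can therefore write
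\begin{equation}\label{eq:theta}
D\Pi(y+\lambda)=P_y+\theta P_\tau,\qquad
\theta=\frac{\norm y}{\norm y+\kappa(y,\lambda)\norm\lambda},
\end{equation}
which defines $\kappa(y,\lambda)\in[0,+\infty]$. Differentiating
\eqref{eq:scaling} in $z$ shows that $(sy,t\lambda)$ is a differentiable
pair with the same $\kappa$.

Where $\bd K$ is of class $C^2$, the number $\kappa(y,\lambda)$ is its
normal curvature at $y/\norm y$ in the direction $\tau$. If $N_K(y)$ is
two-dimensional and contains $\lambda$ in its relative interior, then
$\Pi=P_y$ near $y+\lambda$, so $\kappa=+\infty$. If the face
$K\cap\lambda^\perp$ is two-dimensional and contains $y$ in its relative
interior, then $\Pi=I-P_\lambda$ near $y+\lambda$, so $\kappa=0$.

\begin{definition}
A point $y\in\bd K\setminus\{0\}$ is \emph{sharp} if
$\limsup_{y'\to y}\kappa(y',\lambda')=+\infty$. For
$\lambda\in\bd K^\circ\setminus\{0\}$, set
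$\kappa_-(\lambda)\coloneqq\liminf_{\lambda'\to\lambda}\kappa(y',\lambda')$.
Both limits run over differentiable pairs. For $y\in K$, define
\[
\mathcal R(y)\coloneqq
\begin{cases}
\spn\{y\},&\text{if $y$ is sharp},\\
\lin T_K(y),&\text{otherwise}.
\end{cases}
\]
For $\lambda\in N_K(y)$, define $q_{y,\lambda}\colon\R^3\to[0,+\infty]$ as
follows. It is zero if $\lambda=0$, and it is the indicator function of
$\{0\}$ if $\lambda\in\intr K^\circ$. Otherwise, it is $+\infty$ outside
$\lambda^\perp$, and
\[
q_{y,\lambda}(v)\coloneqq\frac{\kappa_-(\lambda)\norm\lambda}{\norm y}\,
\dist\bigl(v,\spn(K\cap\lambda^\perp)\bigr)^2,\qquad v\in\lambda^\perp .
\]
Here $0/0=0$, $a/0=+\infty$ for $a>0$, and $(+\infty)\cdot0=0$.
\end{definition}

\begin{lemma}\label{lem:extremal}
Let $y\in K$ and $\lambda\in N_K(y)$, and form $\mathcal V$ at $y+\lambda$.
Then the following statements hold.
\begin{enumerate}[(i)]
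\item One has $\im V\supseteq\mathcal R(y)$ for every $V\in\mathcal V$, with
equality for some $V$.
\item The set $\mathcal V$ has a largest element $V^*$ in the semidefinite
order, and $q_{V^*}=q_{y,\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $y\in\intr K$, then $\mathcal V=\{I\}$. If $y=0$, then
$0\in\mathcal V$. Otherwise, each $V\in\mathcal V$ is either $I$ or of the
form $P_y+\theta P_\tau$, where $\tau$ is orthogonal to $y$ and to a nonzero
normal at $y$. The second form occurs, because $y+\lambda\notin\intr K$.

Suppose that $y$ is not sharp. Then $N_K(y)$ is a ray, and
\eqref{eq:theta} gives $\theta>0$. The image of $P_y+\theta P_\tau$ is thus
$N_K(y)^\perp=\lin T_K(y)$.

Suppose that $y$ is sharp. We must show that $P_y\in\mathcal V$. If $N_K(y)$
is two-dimensional, approach $\lambda$ from its relative interior. If it is
a ray, take differentiable pairs $(y^k,\lambda^k)$ with $y^k\to y$ and
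$\kappa_k\to+\infty$. The directions of $\lambda^k$ converge to that ray. We
can therefore rescale them so that $\lambda^k\to\lambda$ and
$\kappa_k\norm{\lambda^k}\to+\infty$, even if $\lambda=0$. Then
$\theta_k\to0$.

(ii) If $\lambda=0$, take $V^*=I$. If $\lambda\in\intr K^\circ$, then
$\mathcal V=\{0\}$. Otherwise, every $V\in\mathcal V$ annihilates $\lambda$,
so $V\preceq I-P_\lambda$. If $K\cap\lambda^\perp$ is two-dimensional, then
$\kappa_-(\lambda)=0$, and approaching $y$ from the relative interior of
this face gives $V^*=I-P_\lambda$.

It remains to treat $K\cap\lambda^\perp=\R_+e$ with $e\ne0$. Every nonzero
$V\in\mathcal V$ then equals $P_e+\theta P_\tau$, with one fixed $\tau$
orthogonal to $e$ and $\lambda$. By \eqref{eq:theta},
\[
1/\theta-1\ge\kappa_-(\lambda)\norm\lambda/\norm y .
\]
To attain equality, take differentiable pairs with $\lambda^k\to\lambda$ and
$\kappa_k\to\kappa_-(\lambda)$, and rescale them so that $y^k\to y$. If
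$y=0$ and $\kappa_-(\lambda)=0$, do this slowly enough that
$\kappa_k/\norm{y^k}\to0$. The limit $V^*$ is the largest element, and
$q_{V^*}(v)=(1/\theta-1)\inner\tau v^2=q_{y,\lambda}(v)$ on $\lambda^\perp$.
\end{proof}

\begin{theorem}[Products of three-dimensional cones]\label{thm:three}
Let $K=K_1\times\dots\times K_p$ with proper cones $K_i\subseteq\R^3$, and
let $(\bar x,\bar\lambda)$ be a KKT point of \eqref{P}. The following
statements are equivalent:
\begin{enumerate}[(i)]
\item The point $\bar x$ is a local minimizer, and $(\bar x,\bar\lambda)$ is
strongly regular.
\item One has $\im A+\prod_i\mathcal R(\bar y^{(i)})=\R^{3p}$ and
\[
d^\T Hd+\sum_{i=1}^pq_{\bar y^{(i)},\bar\lambda^{(i)}}\bigl((Ad)^{(i)}\bigr)>0
\qquad\forall d\ne0 .
\]
\item The point $\bar x$ is a local minimizer, and every matrix in
$\partial G(\bar w)$ is nonsingular.
\end{enumerate}
\end{theorem}

\begin{proof}
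Take for $\Omega$ the product of the one-block sets, so that $\mathcal V$ is
the product of the one-block families. By Lemma~\ref{lem:extremal},
statement~(ii) is then Theorem~\ref{thm:general}(ii), and hence is
equivalent to~(i). The properties
$\im V\supseteq\prod_i\mathcal R(\bar y^{(i)})$ and $V\preceq V^*$ pass to
convex combinations. So (ii) implies \eqref{eq:cq} and \eqref{eq:so} on all
of $\partial\Pi(\bar z)$, and Lemma~\ref{lem:nonsingular} gives~(iii).
Finally, (iii) implies (i) by~\cite{Clarke}.
\end{proof}

\subsection{Strong regularity for NECO}

For $y\in\Kexp$ and $\lambda\in N_{\Kexp}(y)$, define the subspace
$\mathcal W(y,\lambda)$ by Table~\ref{tab:W}. It equals the classical
subspace $\spn(T_{\Kexp}(y)\cap\lambda^\perp)$ with one exception.
For $y=0$ and $\lambda\in G_{\rm ne}\setminus\{0\}$, the classical subspace
is the line $\spn F_\infty$, whereas $\mathcal W(y,\lambda)$ is a plane.

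\begin{table}[ht]
\centering
\caption{The subspaces in the SSOSC for NECO.}\label{tab:W}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Multiplier $\lambda$ & $\kappa_-(\lambda)$ & $\mathcal W(y,\lambda)$\\
\midrule
$0$ & -- & $\R^3$\\
$b\,\nu(r)$, $b>0$, with $y\ne0$ & in $(0,+\infty)$ & $\lambda^\perp$\\
$b\,\nu(r)$, $b>0$, with $y=0$ & in $(0,+\infty)$ & $\spn\{u(r)\}$\\
$(0,0,\lambda_3)$, $\lambda_3<0$ & $0$ & $\lambda^\perp$\\
$(0,\lambda_2,0)$, $\lambda_2<0$ & $0$ & $\lambda^\perp$\\
$(0,\lambda_2,\lambda_3)$, $\lambda_2,\lambda_3<0$ & $+\infty$ & $\spn F_\infty$\\
in $\intr\Kexp^\circ$ & -- & $\{0\}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:neco}
Let $(\bar x,\bar\lambda)$ be a KKT point of NECO. Then $\bar x$ is a local
minimizer and $(\bar x,\bar\lambda)$ is strongly regular if and only if both
of the following statements hold:
\begin{enumerate}[(i)]
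\item LICQ holds for \eqref{RNLP} at one, equivalently every, preimage of
$\bar y$.
\item One has $d^\T Hd+\Upsilon_{\bar y,\bar\lambda}(Ad)>0$ for every
$d\ne0$ with $Ad\in\prod_i\mathcal W(\bar y^{(i)},\bar\lambda^{(i)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $y=a\,u(r)$ and $\lambda=b\,\nu(r)$ with $a,b>0$. By \eqref{eq:hessc},
\begin{equation}\label{eq:kappaform}
\kappa(y,\lambda)\frac{\norm\lambda}{\norm y}\inner\tau v^2
=\frac ba(v_1-rv_3)^2\qquad\forall v\in\lambda^\perp .
\end{equation}
Take $v=u'(r)=(1,e^r,0)$. Since $u\times u'=-e^r\nu$, we have
$|\inner\tau v|=e^r\norm\nu/\norm u$, and hence
\[
\kappa=e^{-2r}\frac{\norm{u(r)}^3}{\norm{\nu(r)}^3}\sim
\begin{cases}e^r/r^3,&r\to+\infty,\\ |r|^3e^r,&r\to-\infty.\end{cases}
\]
As $r\to+\infty$, the ray $\R_+u(r)$ tends to $F_{\rm ne}$. The sharp points
are therefore the nonzero points of $F_{\rm ne}$, and those of $F_\infty$,
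where the normal cone is two-dimensional. Thus $\mathcal R(y)$ equals
$\spn F_{\rm ne}$ on $F_{\rm ne}\setminus\{0\}$ and $\lin T_{\Kexp}(y)$
elsewhere. By \cite[Lemma~4.1]{LF} and its proof, this is $\im D\Phi$ at
every preimage of $y$. So the rank condition of Theorem~\ref{thm:three} is
statement~(i).

As $r\to-\infty$, the ray $\R_+\nu(r)$ tends to $G_{\rm ne}$, so
$\kappa_-=0$ there. The flat face gives $\kappa_-=0$ on the ray
$\R_+(0,0,-1)$, and the edge $F_\infty$ gives $\kappa_-=+\infty$ strictly
between these two rays. These are the values in Table~\ref{tab:W}. Together
with \eqref{eq:kappaform}, they show that $q_{y,\lambda}$ equals
$\Upsilon_{y,\lambda}$ on $\mathcal W(y,\lambda)$ and $+\infty$ elsewhere.
So the second condition of Theorem~\ref{thm:three} is statement~(ii).
\end{proof}

The projection onto $\Kexp$ is definable and hence semismooth~\cite{BDL}.
By Theorem~\ref{thm:three}(iii) and~\cite{QS}, the two conditions therefore
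give local superlinear convergence of the semismooth Newton method for
$G=0$. The next examples show that neither can be replaced by its classical
version.

\begin{example}[Nondegeneracy is not enough]
Minimize $x\in\R$ subject to $(0,1,x)\in\Kexp$, which is the constraint of
\cite[Example~3.4]{LF}. The solution $\bar x=0$ is nondegenerate, its
multiplier $(0,0,-1)$ is strictly complementary, and its critical cone is
$\{0\}$. Replace the first coordinate of the constraint by a small
$\varepsilon>0$. The solution then satisfies $x\log(1/x)=\varepsilon$, and
its multiplier is $\nu(r)/(r-1)$ with $r=\log(1/x)$. The first coordinate of
the multiplier is asymptotic to $1/\log(1/\varepsilon)$, so it is not even
H\"older continuous in $\varepsilon$.
\end{example}

\begin{example}[The classical SSOSC is not enough]
Minimize $x_2+x_1^2$ over $x\in\Kexp$. The unique solution is $\bar x=0$,
with $\bar\lambda=(0,-1,0)$, and LICQ holds for RNLP because $A=I$. The
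Hessian is positive definite on the span of the critical cone $F_\infty$.
However, it vanishes on $(0,0,1)\in\mathcal W(0,\bar\lambda)$. So this
convex problem is not strongly regular.
\end{example}

\subsection{The Aubin property at arbitrary KKT points}

The behavior in Remark~\ref{rem:kummer} cannot occur for products of
exponential or power cones.

\begin{theorem}\label{thm:aubin}
Let $K$ be a product of proper cones in $\R^3$ whose projections are
directionally differentiable. Then a KKT point of \eqref{P} has the Aubin
property if and only if it is strongly regular.
\end{theorem}

\begin{proof}
We show that $G$ is a local homeomorphism at every $w=(x,z)$ near which it
is metrically regular. The proof is by induction on the number of zero
blocks of $z$.

\smallskip
\noindent\emph{Case 1: no block of $z$ is zero.}
Consider one block, with cone $K_i$ and decomposition $z^{(i)}=y+\lambda$,
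and let $\Pi'$ be the directional derivative of its projection.
If $y$ and $\lambda$ are both nonzero, then \eqref{eq:scaling} gives
\[
\Pi'(h+ay+b\lambda)=\Pi'(h)+ay\qquad\forall a,b\in\R .
\]
So $\Pi'$ is linear on each of the two halfspaces bounded by
$\spn\{y,\lambda\}$. If $\lambda=0$, then $\Pi'$ is the projection onto
$T_{K_i}(y)$. This cone is the product of the line $\spn\{y\}$ and a planar
cone, so $\Pi'$ is linear on each of at most four sectors around that line.
If $y=0$, the same argument applies to the projection onto $K_i^\circ$, by
Moreau's decomposition.

Hence $G'(w;\cdot)$ is piecewise linear on a product subdivision in which
every face of codimension two lies in at most four cells. It is open by
Lemma~\ref{lem:index}(i), so its determinants have one nonzero sign.
By (T3), it is a homeomorphism. Its index is thus $\pm1$, and
Lemma~\ref{lem:index}(ii) applies.

\smallskip
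\noindent\emph{Case 2: $z^{(i)}=0$ for some $i$.}
Nearby points with a nonzero $i$-th block have fewer zero blocks. By
induction, the branch set of $G$ near $w$ lies in a subspace of codimension
three. Its image under the Lipschitz mapping $G$ has zero
$(N-2)$-dimensional measure, where $N=n+3p$. The Jacobian determinant of $G$
is bounded away from zero by metric regularity, and it has one sign by
Lemma~\ref{lem:index}(i) and (T1). By (T2), the branch set is empty.
\end{proof}

\section{No-gap second-order conditions}\label{sec:nogap}

We now return to NECO and allow several multipliers. Throughout this
section, $\bar x$ satisfies Robinson's constraint qualification and
$\Lambda\ne\emptyset$, so $\Lambda$ is compact. On the critical cone
\[
C\coloneqq\{d\colon Ad\in T_K(\bar y),\ \inner{\nabla f(\bar x)}{d}\le0\},
\]
define the continuous function
\[
\Theta(d)\coloneqq\max_{\lambda\in\Lambda}
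\bigl\{d^\T\nabla^2_{xx}L(\bar x,\lambda)d+\Upsilon_{\bar y,\lambda}(Ad)\bigr\}.
\]
Note that $\inner{\lambda^{(i)}}{(Ad)^{(i)}}=0$ for all $d\in C$,
$\lambda\in\Lambda$ and $i$.

\subsection{The reduced critical cone}

\begin{definition}
Block $i$ is \emph{primal nonexposed} if
$\bar y^{(i)}\in F_{\rm ne}\setminus\{0\}$. It is \emph{dual nonexposed} if
$\bar y^{(i)}=0$ and $\lambda^{(i)}\in G_{\rm ne}$ for every
$\lambda\in\Lambda$; this includes the case in which all multipliers vanish
on the block. Let $J$ be the set of primal nonexposed blocks, and set
\[
C_0\coloneqq\{d\in C\colon(Ad)^{(i)}_3>0\text{ or }(Ad)^{(i)}_1\le0
\text{ for each }i\in J\}.
\]
The \emph{reduced critical cone} is $C^\flat\coloneqq\cl C_0$.
\end{definition}

\begin{theorem}[No-gap conditions for NECO]\label{thm:nogap}
The following statements hold.
\begin{enumerate}[(i)]
\item If $\bar x$ is a local minimizer, then $\Theta\ge0$ on $C^\flat$. If
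quadratic growth holds, then $\Theta>0$ on $C^\flat\setminus\{0\}$.
\item Suppose that no block is primal nonexposed, or that LICQ holds for
RNLP, or that no block is dual nonexposed. Then quadratic growth holds if
and only if $\Theta>0$ on $C^\flat\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $d\in C_0$ and $v\coloneqq Ad$. On each curved block with
$\bar y^{(i)}=a\,u(r)$ and $v^{(i)}\perp\nu(r)$, set
\[
\eta^{(i)}\coloneqq-\bigl((v^{(i)}_1-rv^{(i)}_3)^2/a,\ 0,\ 0\bigr),
\]
and set $\eta^{(i)}\coloneqq0$ on the other blocks. Then
$\dist(\bar y+tv+\frac12t^2\eta,K)=o(t^2)$. On the blocks of the first kind,
this follows from \eqref{eq:hessc}. On $F_\infty\setminus\{0\}$, the
violation is exponentially small. On all remaining blocks,
$\bar y^{(i)}+tv^{(i)}\in\Kexp$ for small $t>0$; for $i\in J$, this is where
$d\in C_0$ is used.

At a local minimizer satisfying Robinson's constraint qualification, any
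such $\eta$ gives
\[
\max_{\lambda\in\Lambda}
\{d^\T\nabla^2_{xx}L(\bar x,\lambda)d-\inner\lambda\eta\}\ge0
\]
by \cite[Theorem~3.45]{BS}. All multipliers vanish on the curved blocks with
$v^{(i)}\not\perp\nu(r)$, so
$-\inner\lambda\eta=\Upsilon_{\bar y,\lambda}(v)$. Thus $\Theta\ge0$ on
$C_0$, and by continuity on $C^\flat$. The second claim follows by applying
the first to $f-\varepsilon\norm{\cdot-\bar x}^2$.

\smallskip
(ii) Suppose that quadratic growth fails. Then there are feasible points
$x^k=\bar x+t_kd^k$ with $t_k\downarrow0$, $\norm{d^k}=1$, $d^k\to d\in C$
and $f(x^k)\le f(\bar x)+o(t_k^2)$. For $\lambda\in\Lambda$, Taylor
expansion of $L(\cdot,\lambda)$ gives
\begin{equation}\label{eq:taylor}
\tfrac12t_k^2\,d^\T\nabla^2_{xx}L(\bar x,\lambda)d
+\sum_{i=1}^p\inner{\lambda^{(i)}}{\bar y^{(i)}-g^{(i)}(x^k)}\le o(t_k^2).
\end{equation}
Every term of the sum is nonnegative, and hence is $O(t_k^2)$. Expanding
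$c(g^{(i)}(x^k))\ge0$ on the curved blocks shows that the sum is at least
$\frac12t_k^2\Upsilon_{\bar y,\lambda}(Ad)+o(t_k^2)$. Hence $\Theta(d)\le0$,
and it remains to prove that $d\in C^\flat$.

Call a sequence \emph{negligible} if it is $O(t_k^\alpha)$ for some
$\alpha>0$, and write $a_+\coloneqq\max\{a,0\}$. On $\Kexp$ one has
$y_1\le y_3\log(y_2/y_3)$, where the right-hand side is read as zero if
$y_3=0$. Since $g(x^k)=\bar y+t_kAd^k+O(t_k^2)$, it follows for $i\in J$ that
\begin{equation}\label{eq:cascade}
(Ad^k)^{(i)}_3\text{ is negligible}\quad\Longrightarrow\quad
\bigl((Ad^k)^{(i)}_1\bigr)_+\text{ is negligible}.
\end{equation}

\smallskip
\noindent\emph{Case 1: no block is primal nonexposed.}
Here $C^\flat=C$.

\smallskip
\noindent\emph{Case 2: LICQ holds for RNLP.}
Here $\Lambda=\{\lambda\}$. Let $J_+\coloneqq\{i\in J\colon\lambda^{(i)}\ne0\}$.
For $i\in J_+$, \eqref{eq:taylor} gives $g^{(i)}_3(x^k)=O(t_k^2)$, so
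$(Ad)^{(i)}_1\le0$ by \eqref{eq:cascade}. By LICQ, there is $d^0$ such that
$(Ad^0)^{(i)}\in(0,0,1)+\mathcal R(\bar y^{(i)})$ for $i\in J\setminus J_+$,
and $(Ad^0)^{(i)}\in\mathcal R(\bar y^{(i)})$ for all other $i$. Then
$d^0\in C$, and $(Ad^0)^{(i)}_1=0$ for $i\in J$. Hence
$d+\varepsilon d^0\in C_0$ for every $\varepsilon>0$.

\smallskip
\noindent\emph{Case 3: no block is dual nonexposed.}
If $\bar y^{(i)}\ne0$, let $F_i\coloneqq T_{\Kexp}(\bar y^{(i)})$. If
$\bar y^{(i)}=0$, choose $\lambda\in\Lambda$ with
$\mu\coloneqq\lambda^{(i)}\notin G_{\rm ne}$, and let
$F_i\coloneqq\Kexp\cap\mu^\perp$. All the cones $F_i$ are polyhedral, and
\[
C=\Bigl\{h\colon Ah\in\prod_iF_i,\ \inner{\nabla f(\bar x)}{h}\le0\Bigr\}.
\]

We claim that $d^k$ violates this system negligibly. The violation is
$O(t_k)$ for the last inequality and for the blocks with
$\bar y^{(i)}\ne0$. If $\bar y^{(i)}=0$, the points
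$s^k\coloneqq g^{(i)}(x^k)/t_k\in\Kexp$ are bounded, and
$\inner{\mu}{s^k}=O(t_k)$ by \eqref{eq:taylor}. This implies
$\dist(s^k,F_i)=O(t_k^{1/2})$, as in the error bounds of Lindstrom,
Louren\c{c}o and Pong~\cite{LLP}. Indeed, this is clear for
$\mu\in\intr\Kexp^\circ$, and for $\mu=b\,\nu(r)$ it follows from the
positive curvature at $u(r)$. For $\mu=(0,\mu_2,\mu_3)$ with $\mu_3<0$, it
follows from
\[
s^k_3=O(t_k),\qquad \mu_2s^k_2=O(t_k),\qquad s^k_1\le(s^k_2s^k_3)^{1/2}.
\]

Now let $J_+$ be the set of $i\in J$ for which $((Ad^k)^{(i)}_1)_+$ is
negligible, and define the polyhedral cone
\[
C_1\coloneqq\{h\in C\colon(Ah)^{(i)}_1\le0\ \ \forall i\in J_+\}.
\]
By Hoffman's error bound, $\dist(d^k,C_1)$ is negligible. In particular,
$d\in C_1$. Let $i\in J\setminus J_+$. If the nonnegative function
$h\mapsto(Ah)^{(i)}_3$ vanished on $C_1$, then $(Ad^k)^{(i)}_3$ would be
negligible, and \eqref{eq:cascade} would give $i\in J_+$. Adding one
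direction for each such $i$, we obtain $d^0\in C_1$ with $(Ad^0)^{(i)}_3>0$
for all $i\in J\setminus J_+$. Again, $d+\varepsilon d^0\in C_0$ for every
$\varepsilon>0$.
\end{proof}

\subsection{An unavoidable gap}

The excluded case has a primal and a dual nonexposed block. The first forces
a correction of size $t/\log(1/t)$ in a step of length $t$. The second
charges an exponentially small price for this correction. The result is a
power of $t$ whose exponent depends on $Dg(\bar x)$ in directions that are
not critical.

\begin{theorem}[No sigma term closes the gap]\label{thm:gap}
For $\beta>0$, consider the problem
\[
\underset{x\in\R^3}{\operatorname{minimize}}\quad x_2-x_1^2
\qquad\operatorname{subject\ to}\quad
(-x_1,x_2,x_3)\in\Kexp,\quad(x_1,1,\beta x_3)\in\Kexp ,
\]
and let $\bar x=0$. Then the following statements hold.
\begin{enumerate}[(i)]
\item Robinson's constraint qualification holds, and the multiplier is
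unique. The point $\bar y$, the multiplier, the Hessian $H$, the cone $C$
and the restriction of $A$ to $\spn C$ do not depend on $\beta$.
\item If $\beta<1$, quadratic growth holds at $\bar x$. If $\beta\ge1$, then
$\bar x$ is not a local minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The direction $(0,2,1)$ is mapped into the interior of $T_K(\bar y)$,
which gives Robinson's constraint qualification. A multiplier has
$\lambda^{(2)}=(0,0,\mu)$ with $\mu\le0$, and stationarity gives
$\lambda^{(1)}=(0,-1,-\beta\mu)$. Since $\lambda^{(1)}\in\Kexp^\circ$, we
obtain $\mu=0$. A critical direction has $d_2=0$, so $C=\R_+(1,0,0)$. The
parameter $\beta$ occurs only in the third column of $A$, and
$H=\operatorname{diag}(-2,0,0)$.

(ii) Let $x$ be feasible and close to $0$. If $x_3=0$, then $x_1=0$ and
$x_2\ge0$. If $x_3>0$, feasibility means that
\begin{equation}\label{eq:example}
x_1\le\beta x_3\log\frac1{\beta x_3},\qquad x_2\ge x_3\exp(-x_1/x_3).
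\end{equation}
Thus $x_1\le0$ implies $x_2\ge x_3+|x_1|$. If $x_1>0$, then
$x_2\ge\beta^\beta x_3^{1+\beta}$ and $x_1^2+x_3^2=O(x_3^2\log^2x_3)$. For
$\beta<1$, both cases give $\norm x^2=o(x_2)$, and quadratic growth follows.

For $\beta\ge1$, take equality in \eqref{eq:example}. The objective value is
then $\beta^\beta x_3^{1+\beta}-\beta^2x_3^2\log^2(\beta x_3)$, which is
negative for small $x_3>0$.
\end{proof}

In particular, consider any condition of the form
\[
\max_{\lambda\in\Lambda}\bigl\{d^\T\nabla^2_{xx}L(\bar x,\lambda)d
+\omega(\bar y,\lambda,Ad)\bigr\}>0\qquad\forall d\in C\setminus\{0\},
\]
where $\omega$ is an arbitrary extended-real function. It gives the same
answer for all $\beta$. It therefore cannot be both necessary for quadratic
growth and sufficient for local optimality under Robinson's constraint
qualification. This applies to the sigma term and to the second
subderivative of the indicator function of $K$.

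\section{Discussion and conclusion}\label{sec:conclusion}

At a local minimizer, cone reducibility is not needed for the equivalence of
strong regularity, a pointwise second-order condition, and nonsingularity of
a scaled Clarke Jacobian. For definable sets, the Aubin property joins this
list. What can fail without reducibility is the classical form of the
conditions. For three-dimensional cones, nondegeneracy must be strengthened
at smooth boundary points near which the curvature is unbounded. For the
exponential cone, the strengthened condition is LICQ for the reformulation
of Li and Fukuda.

Two limitations remain. First, our proof that the Aubin property implies
strong regularity uses directional differentiability of the projection, and
we have not determined whether this assumption can be removed. Second,
Theorem~\ref{thm:nogap} gives only necessary conditions when a primal and a
dual nonexposed block occur together and LICQ fails.
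Theorem~\ref{thm:gap} shows that a characterization in this case must use
the constraint derivative outside the span of the critical cone.

\begin{thebibliography}{99}\small

\bibitem{BRoc} M.~Benko and R.~T. Rockafellar.
Primal--dual stability in local optimality.
\emph{J. Optim. Theory Appl.} 203, 2024.

\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~Lewis.
Tame functions are semismooth. \emph{Math. Program.} 117, 2009.

\bibitem{BRam} J.~F. Bonnans and H.~Ram\'irez~C.
Perturbation analysis of second-order cone programming problems.
\emph{Math. Program.} 104, 2005.

\bibitem{BS} J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{CCSZhang} L.~Chen, R.~Chen, D.~Sun, and L.~Zhang.
Characterizations of the Aubin property of the solution mapping for
nonlinear semidefinite programming. \emph{Math. Program.}, 2025.

\bibitem{CCSZhu} L.~Chen, R.~Chen, D.~Sun, and J.~Zhu.
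Aubin property and strong regularity are equivalent for nonlinear
second-order cone programming. \emph{SIAM J. Optim.} 35, 2025.

\bibitem{Clarke} F.~H. Clarke. On the inverse function theorem.
\emph{Pacific J. Math.} 64, 1976.

\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar.
Characterizations of strong regularity for variational inequalities over
polyhedral convex sets. \emph{SIAM J. Optim.} 6, 1996.

\bibitem{Fusek} P.~Fusek.
Isolated zeros of Lipschitzian metrically regular $\R^n$-functions.
\emph{Optimization} 49, 2001.

\bibitem{GO} H.~Gfrerer and J.~V. Outrata.
On (local) analysis of multifunctions via subspaces contained in graphs of
generalized derivatives. \emph{J. Math. Anal. Appl.} 508, 2022.

\bibitem{KK} D.~Klatte and B.~Kummer.
\emph{Nonsmooth Equations in Optimization}. Kluwer, 2002.

\bibitem{KL} D.~Kuhn and R.~L\"owen.
Piecewise affine bijections of $\R^n$, and the equation $Sx^+-Tx^-=y$.
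\emph{Linear Algebra Appl.} 96, 1987.

\bibitem{LF} H.~Li and E.~H. Fukuda.
A smooth equality reformulation of nonlinear exponential cone optimization.
arXiv:2611.09108, 2026.

\bibitem{LLP} S.~B. Lindstrom, B.~F. Louren\c{c}o, and T.~K. Pong.
Error bounds, facial residual functions and applications to the exponential
cone. \emph{Math. Program.} 200, 2023.

\bibitem{MS} J.~Ma and D.~Sun.
The Aubin property for generalized equations over $C^2$-cone reducible sets.
Preprint, 2025.

\bibitem{MRV} O.~Martio, S.~Rickman, and J.~V\"ais\"al\"a.
Topological and metric properties of quasiregular mappings.
\emph{Ann. Acad. Sci. Fenn. Ser. A I} 488, 1971.

\bibitem{MMS} A.~Mohammadi, B.~S. Mordukhovich, and M.~E. Sarabi.
Parabolic regularity in geometric variational analysis.
\emph{Trans. Amer. Math. Soc.} 374, 2021.

\bibitem{MNR} B.~S. Mordukhovich, T.~T.~A. Nghia, and R.~T. Rockafellar.
Full stability in finite-dimensional optimization.
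\emph{Math. Oper. Res.} 40, 2015.

\bibitem{QS} L.~Qi and J.~Sun. A nonsmooth version of Newton's method.
\emph{Math. Program.} 58, 1993.

\bibitem{Rob} S.~M. Robinson. Strongly regular generalized equations.
\emph{Math. Oper. Res.} 5, 1980.

\bibitem{Roc} R.~T. Rockafellar.
Augmented Lagrangians and hidden convexity in sufficient conditions for
local optimality. \emph{Math. Program.} 198, 2023.

\bibitem{Sun} D.~Sun.
The strong second-order sufficient condition and constraint nondegeneracy in
nonlinear semidefinite programming and their implications.
\emph{Math. Oper. Res.} 31, 2006.

\bibitem{TW} P.~Tang and C.~Wang.
Perturbation analysis of a class of composite optimization problems.
Preprint, 2024.

\bibitem{Vai} J.~V\"ais\"al\"a. Discrete open mappings on manifolds.
\emph{Ann. Acad. Sci. Fenn. Ser. A I} 392, 1966.

\bibitem{Warga} J.~Warga.
Fat homeomorphisms and unbounded derivate containers.
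\emph{J. Math. Anal. Appl.} 81, 1981.

\end{thebibliography}
\end{document}
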